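# The Cost of Continuous Monitoring in Online Inference via Random Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random scaling turns the iterates of stochastic gradient descent (SGD) into a confidence region that is updated after every observation. Its guarantee, however, covers a single sample size fixed in advance. We determine how far the guarantee extends to all sample sizes at once. Let $T_n$ be the square root of the random scaling Wald statistic for $\ell$ restrictions. We prove that nondecreasing critical values $c_n$ are exceeded only finitely often if and only if $\sum_n n^{-1}c_n^{\ell+1/2}e^{-c_n/2}<\infty$. They must therefore grow like $2\log\log n$, the square of the rate that suffices when the variance is known. We give a monitoring procedure that attains this rate. We also show that no continuous, scale-equivariant functional of the centered partial sum process improves on the order $\log\log n$, and we find the exact constant for every Lipschitz functional.

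## 1 Introduction

Let $\beta^*\in\mathbb R^d$ minimize a convex objective $Q(\beta)=\mathbb E\,q(\beta,Y)$. From a stream $Y_1,Y_2,\dots$, SGD and its Polyak–Ruppert average are computed by
$$\beta_t=\beta_{t-1}-\gamma_t\nabla q(\beta_{t-1},Y_t),\qquad \bar\beta_n=\frac1n\sum_{t=1}^n\beta_t .$$
Polyak and Juditsky (1992) showed that $\sqrt n(\bar\beta_n-\beta^*)$ is asymptotically $\mathcal N(0,\Upsilon)$. Here $\Upsilon=H^{-1}SH^{-1}$, where $H$ is the Hessian and $S$ is the gradient covariance at $\beta^*$.

Lee, Liao, Seo and Shin (2021; LLSS hereafter) avoid estimating $\Upsilon$. For an $\ell\times d$ matrix $R$ of rank $\ell$, put
$$Z_n=\sqrt n\,R(\bar\beta_n-\beta^*),\qquad \bar X_n(r)=\frac1{\sqrt n}\sum_{t=1}^{[nr]}R(\beta_t-\bar\beta_n),\quad 0\le r\le1 .$$
Their random scaling matrix $\widehat V_n$ satisfies $R\widehat V_nR'=\int_0^1\bar X_n\bar X_n'$. They prove that
$$T_n=\big\{Z_n'(R\widehat V_nR')^{-1}Z_n\big\}^{1/2}$$
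has a pivotal limit. For $\ell=1$, $T_n$ is the absolute t-statistic, and its 5% critical value is 6.747.

The algorithm of LLSS reports $(\bar\beta_n,\widehat V_n)$ at every step, so it is natural to watch the interval and stop when it looks conclusive. This requires a guarantee for all $n$ simultaneously. If $\Upsilon$ is known or estimated strongly consistently, critical values of about $\sqrt{2\log\log n}$ provide one. At a fixed sample size, random scaling lengthens the interval only by a constant factor, and one might expect the same under monitoring.

We show that the factor is unbounded.

1. Theorem 1 characterizes the nondecreasing critical values that survive monitoring. The threshold is $2\log\log n+(2\ell+3)\log\log\log n$.
2. Theorem 2 gives a matching procedure that uses only $(\bar\beta_n,\widehat V_n)$. It also locates the critical value for a long finite window up to a bounded error. Corollary 1 shows that intersecting past intervals does not recover the loss.
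3. LLSS raise the question of the best random scaling. Theorem 3 shows that, under monitoring, every scaling that is continuous in the uniform norm needs order at least $\log\log n$. Their choice is thus optimal in order within this class.

The loss comes from rare times at which the partial sums follow a straight line closely. The numerator of $T_n$ is then large and its denominator small, each by a factor of order $\sqrt{\log\log n}$.

**Related work on SGD.** Xie, Jin, Liang and Zhang (2024) build time-uniform regions for averaged stochastic approximation from strong approximation and a covariance estimate, following Waudby-Smith et al. (2024). Bonnerjee and Ramdas (2026) obtain anytime-valid envelopes at the iterated-logarithm rate. Li, Liang and Zhang (2023) study a family of random scalings at a fixed sample size, and Zhu and Dong (2021) use a fixed number of batch means. The lower bounds of Belomestny, Naumov and Samsonov (2026) also concern a fixed sample size. We know of no earlier law of the iterated logarithm or integral test for $T_n$.

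**Related work in econometrics and simulation.** The statistic originates with Kiefer, Vogelsang and Bunzel (2000). The scalings in Theorem 3 are essentially the standardized time series of Glynn and Iglehart (1990). At a fixed sample size, the loss within that class can be made arbitrarily small. Dong and Glynn (2019) recalibrate such intervals for fixed-width stopping rules. Ge and Liu (2026) give iterated-logarithm confidence sequences for dependent data.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the uniform norm on $[0,1]$, and $\|g\|_t^2=\int_0^tg^2$. Let $\iota(s)=s$. The positive constants $C$ and $\delta$ may change from line to line, and $x\asymp y$ means $\delta y\le x\le Cy$. A statistic with a singular denominator is set to $\infty$. Throughout,
$$\psi(c)=c^{\ell+1/2}e^{-c/2}.$$

## 2 Online Inference under Continuous Monitoring

We first prove the integral test, deferring one estimate for Brownian motion to Section 2.2. We then give the monitoring procedure and the lower bound for general scalings.

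### 2.1 An integral test for online SGD

Write $G(x,Y)=\nabla q(\beta^*+x,Y)$.

**Assumption 1.** The $Y_t$ are i.i.d. and $\beta_0$ is fixed. There are constants $K,\varepsilon>0$, $p>2$ and $0<\lambda\le1$ such that the following hold.

(i) $Q$ is convex and differentiable, and $H$ and $S$ are positive definite. For all $x$, we have $\mathbb E\,G(x,Y)=\nabla Q(\beta^*+x)$ and $\mathbb E|G(x,Y)|^2\le K(1+|x|^2)$.

(ii) For $|x|\le\varepsilon$,
$$|\nabla Q(\beta^*+x)-Hx|\le K|x|^{1+\lambda},\quad \mathbb E|G(x,Y)|^p\le K,\quad \mathbb E|G(x,Y)-G(0,Y)|^2\le K|x|^\lambda .$$

(iii) $\gamma_t=\gamma_0t^{-a}$ with $\gamma_0>0$ and $1/(1+\lambda)<a<1$.

The linear and logistic regression designs of LLSS satisfy this assumption with $\lambda=1$, for every $a\in(1/2,1)$.

**Theorem 1.** *Under Assumption 1, for every nondecreasing sequence $c_n\ge1$,*
$$\mathbb P(T_n>c_n\text{ infinitely often})=\begin{cases}0&\text{if }\sum_n\psi(c_n)/n<\infty,\\[2pt] 1&\text{if }\sum_n\psi(c_n)/n=\infty.\end{cases}$$
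*In particular, almost surely,*
$$\limsup_{n\to\infty}\frac{T_n}{\log\log n}=2,\qquad \limsup_{n\to\infty}\frac{T_n-2\log\log n}{\log\log\log n}=2\ell+3 .$$

Multiplying $R$ on the left by an invertible matrix does not change $T_n$, so we assume $R\Upsilon R'=I_\ell$ in all proofs. For an $\ell$-dimensional standard Brownian motion $W$, define
$$Z(t)=\frac{W(t)}{\sqrt t},\qquad \bar W_t(r)=\frac{W(tr)-rW(t)}{\sqrt t},\qquad V(t)=\int_0^1\bar W_t\bar W_t',$$
and $T(t)=\{Z(t)'V(t)^{-1}Z(t)\}^{1/2}$. Let $T^{(r)}(t)$ be the same statistic built from $W(r+\cdot)-W(r)$. The main work is the following estimate.

**Proposition 1.** *For all $L\ge1$ and $c\ge1$, with constants depending only on $\ell$,*
$$\mathbb P\Big(\sup_{1\le t\le e^L}T(t)>c\Big)\asymp\min\{1,L\psi(c)\}.$$

We also need a crude bound on how closely $W$ can follow a line. For an interval $I$, set
$$\Lambda(I)=|I|^{-2}\min_{|u|=1,\ g\text{ affine}}\int_I(u'W-g)^2 .$$
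This variable depends only on the increments of $W$ in $I$, and its law does not depend on $I$. It satisfies
$$\mathbb P(\Lambda(I)\le x)\le Cx^2. \tag{1}$$

To see this, take $I=[0,1]$ and project onto $\ell+4$ orthonormal polynomials that are orthogonal to the affine functions. The coefficients of each coordinate of $W$ form a nondegenerate Gaussian vector. Hence $\Lambda(I)\ge\delta\lambda_{\min}(\mathcal W)$ for a standard $\ell\times\ell$ Wishart matrix $\mathcal W$ with $\ell+4$ degrees of freedom. Each diagonal entry of $\mathcal W^{-1}$ has law $1/\chi_5^2$, so $\mathbb E\Lambda(I)^{-2}<\infty$. This gives (1).

The next lemma transfers results from $W$ to SGD. Approximations like its part (a) are known; see Xie et al. (2024).

**Lemma 1.** *Under Assumption 1, the iterates and $W$ can be constructed on one probability space so that, for some $\eta>0$, the following hold almost surely.*

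(a) $\sup_{n\le t\le n+1}\big(|Z_n-Z(t)|+\|\bar X_n-\bar W_t\|_\infty\big)=O(n^{-\eta})$.

(b) $\lambda_{\min}(V(t))\ge e^{-2}/\log t$ *for all large $t$.*

(c) $\sup_{n\le t\le n+1}|T_n-T(t)|\to0$. *Also, for each $\rho<1$, $\sup_{0\le r\le t^\rho}|T^{(r)}(t)-T(t)|\to0$.*

*Proof.* We use the theorem of Robbins and Siegmund (1971). Suppose $v_t,d_t\ge0$ are adapted and $\mathbb E_{t-1}v_t\le(1+a_t)v_{t-1}+b_t-d_{t-1}$ with summable constants $a_t,b_t\ge0$. Then almost surely $v_t$ converges and $\sum d_t<\infty$.

Let $\Delta_t=\beta_t-\beta^*$. We may take $p<3$ and shrink $\varepsilon$ so that, by (ii) and convexity,
$$x'\nabla Q(\beta^*+x)\ge\mu\min(|x|^2,\varepsilon^2)\quad\text{for some }\mu>0\text{ and all }x.$$
Since $\sum\gamma_t^2<\infty=\sum\gamma_t$, the theorem applied to $|\Delta_t|^2$ gives $\Delta_t\to0$. It therefore suffices to fix a large $N$, put $J_t=1\{|\Delta_s|\le\varepsilon\text{ for }N\le s\le t\}$, and work on the event that all $J_t$ equal one.

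Let $v_t=J_t|\Delta_t|^p$. The bound
$$|x+y|^p\le|x|^p+p|x|^{p-2}x'y+C(|x|^{p-2}|y|^2+|y|^p)$$
and Young's inequality give
$$\mathbb E_{t-1}v_t\le(1-\mu\gamma_t)v_{t-1}+C\gamma_t^{1+p/2}.$$
Because $\gamma_{t-1}/\gamma_t=1+o(\gamma_t)$, induction yields $\mathbb Ev_t=O(\gamma_t^{p/2})$.

As $p>2$, we can choose $\rho$ with $p(a-\frac12)<\rho<a(1+\frac p2)-1$. The Robbins–Siegmund theorem shows that $t^\rho v_t$ is almost surely bounded. Thus $|\Delta_n|/\gamma_n=O(n^{1/2-\eta})$ for small $\eta$.

Now write $G(\Delta_{t-1},Y_t)=H\Delta_{t-1}+r_t-\xi_t-\zeta_t$. Here $r_t=\nabla Q(\beta_{t-1})-H\Delta_{t-1}$, $\xi_t=-G(0,Y_t)$, and $\zeta_t$ is a martingale difference. Summation by parts gives
$$H\sum_{t=1}^n\Delta_{t-1}-\sum_{t=1}^n\xi_t=\frac{\Delta_0}{\gamma_1}-\frac{\Delta_n}{\gamma_n}+\sum_{t<n}(\gamma_{t+1}^{-1}-\gamma_t^{-1})\Delta_t-\sum_{t\le n}r_t+\sum_{t\le n}\zeta_t .$$
The summands on the right satisfy
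$$(\gamma_{t+1}^{-1}-\gamma_t^{-1})\mathbb EJ_t|\Delta_t|=O(t^{a/2-1}),\quad \mathbb EJ_{t-1}|r_t|=O(t^{-a(1+\lambda)/2}),\quad \mathbb EJ_{t-1}|\zeta_t|^2=O(t^{-a\lambda/2}).$$
Divide each summand by $t^{1/2-\eta}$ with $\eta$ small. The first two series then converge absolutely, and the third converges as an $L^2$-bounded martingale. By Kronecker's lemma, the right side is $O(n^{1/2-\eta})$.

Sums of centered i.i.d. vectors with a finite moment of order $p\in(2,3)$ can be coupled to a Brownian motion of the same covariance with almost sure error $o(n^{1/p})$ (Einmahl, 1987). Hence $\sum_{t\le n}R\Delta_t=W(n)+O(n^{1/2-\eta})$. Gaussian tails and the Borel–Cantelli lemma also show that, for large $t$,
$$|W(x)-W(y)|\le\sqrt{1+|x-y|}\,\log t\qquad(0\le x,y\le2t). \tag{2}$$
Part (a) follows.

For $e^j\le t\le e^{j+1}$, we have $\lambda_{\min}(V(t))\ge e^{-2}\Lambda([0,e^j])$. By (1), $\Lambda([0,e^j])\ge1/j$ eventually. This proves (b).

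In both comparisons in (c), the inputs of the two statistics differ by a negative power of $t$, by (a) and (2). The norms of $Z(t)$, $\bar W_t$ and $V(t)^{-1}$ are $O(\log t)$. The squared statistics therefore differ by $o(1)$, which proves (c). ∎

*Proof of Theorem 1.* We may assume $c_n\to\infty$, since the bounded case follows by comparison with $\log\log n$. Put $n_k=2^{2^k}$ and $d_k=c_{n_k}$. As $\psi$ is eventually decreasing, the series in the theorem converges if and only if $\sum_k2^k\psi(d_k)$ does.

Suppose it converges. Proposition 1 and Brownian scaling give
$$\mathbb P\Big(\sup_{n_k\le t\le n_{k+1}}T(t)>d_k-1\Big)\le C2^k\psi(d_k).$$
The Borel–Cantelli lemma and Lemma 1(c) show that $T_n\le c_n$ eventually.

Suppose it diverges. For $s\ge100r>0$, the event
$$F(r,s,c)=\{T^{(r)}(t)>c\text{ for some }t\in[\sqrt{rs},s/2]\}$$
depends only on the increments of $W$ in $[r,s]$. By Proposition 1,
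$$\mathbb P(F(r,s,c))\ge\delta\min\{1,\psi(c)\log(s/r)\}. \tag{3}$$
The events $F(n_{k-1},n_k,d_k+1)$ are independent and their probabilities have infinite sum, so infinitely many occur. In these events $r\le t^{2/3}$. Lemma 1(c) then gives $T_{[t]}>d_k\ge c_{[t]}$ at the corresponding times, for all large $k$.

For the two limits, take $c_n=2\log\log n+b\log\log\log n$ for large $n$. The series converges exactly when $b>2\ell+3$. ∎

**Related work on laws of the iterated logarithm.** The classical Kolmogorov–Dvoretzky–Erdős test for $|W(t)|^2/t$ in dimension $k$ has $c^{k/2}e^{-c/2}$ in place of $\psi(c)$. Thus $T_n$ has the same upper class as a *squared* Gaussian norm in dimension $2\ell+1$. Donsker and Varadhan (1977) determined how small $\int_0^tW^2$ can be. The trade-off between a large displacement and a small fluctuation is due to Csáki (1980) and de Acosta (1983). It accounts for the order $\log\log n$ here and in Theorem 3. The integral test also needs the power of $c$ in Proposition 1, which we now find.

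### 2.2 Proof of the crossing estimate

In this subsection, constants depend only on $\ell$. We may assume that $c$ is large, since for bounded $c\ge1$ both sides of Proposition 1 are bounded away from zero.

**Step 1: a differentiable envelope.** If $v'W(t)=t$, then $v'W(s)-s=v'\{W(s)-(s/t)W(t)\}$. Minimizing a quadratic form under a linear constraint gives
$$\frac{t^3}{T(t)^2}=\min\big\{\|v'W-\iota\|_t^2:\ v'W(t)=t\big\}. \tag{4}$$
Drop the constraint, and define
$$m(t)=\min_v\|v'W-\iota\|_t^2,\qquad U(t)=t^{3/2}m(t)^{-1/2}.$$
Then $T\le U$, and $U(e^u)$ is stationary in $u$.

Almost surely, $A(t)=\int_0^tWW'$ is invertible and $m(t)>0$ for all $t>0$. The minimizer is $\hat v(t)=A(t)^{-1}\int_0^tsW(s)\,ds$. Differentiating $m=t^3/3-\hat v'A\hat v$ gives
$$\frac{d}{dt}m(t)=\{\hat v(t)'W(t)-t\}^2. \tag{5}$$
In particular, $U(t)/t^{3/2}$ is nonincreasing.

**Step 2: a shifted small-ball bound.** Let $B$ be a scalar Brownian motion. We use two classical formulas (Cameron and Martin, 1944; Borodin and Salminen, 2002):
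$$\mathbb P(\|B\|_1\le\epsilon)\sim\frac{4\epsilon}{\sqrt\pi}e^{-1/(8\epsilon^2)}\quad(\epsilon\to0),\qquad \mathbb Ee^{-\theta B(1)-\nu^2\|B\|_1^2/2}=\frac{e^{\theta^2\tanh\nu/(2\nu)}}{\sqrt{\cosh\nu}} .$$
We claim that, for small $\epsilon$ and $0\le\theta\le4/\epsilon$,
$$\mathbb P(\|B-\theta\iota\|_1\le\epsilon)\asymp\epsilon\exp\Big(-\frac1{8\epsilon^2}-\frac{\theta^2}2\Big). \tag{6}$$

By the Cameron–Martin shift formula and symmetry, the probability equals
$$e^{-\theta^2/2}\,\mathbb E\big[\cosh(\theta B(1));\ \|B\|_1\le\epsilon\big].$$
This gives the lower bound.

For the upper bound, let $X=\|B-\theta\iota\|_1^2$ and $\nu=1/(2\epsilon^2)$. Tilt the law of $B$ by $e^{-\nu^2X/2}$. The covariance operator of $B$ has eigenvalues $\sigma_k^2=\pi^{-2}(k-\frac12)^{-2}$. Under the tilted law, $\nu^2X$ is a sum of squares of independent normal variables with variances $\nu^2\sigma_k^2/(1+\nu^2\sigma_k^2)$.

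At least $N=[\nu/\pi]$ of these variances are $\ge1/2$. Whatever the means are, the characteristic function of $\nu^2X$ at $s$ has modulus at most $(1+s^2)^{-N/4}$. By Fourier inversion, its density is at most $C\nu^{-1/2}$. Undoing the tilt,
$$\mathbb P(X\le\epsilon^2)\le C\nu^{-1/2}e^{\nu^2\epsilon^2/2}\,\mathbb Ee^{-\nu^2X/2}\le C\epsilon\exp\Big(-\frac1{8\epsilon^2}-\frac{\theta^2}2+\theta^2\epsilon^2\Big).$$
Since $\theta\epsilon\le4$, this proves (6).

**Step 3: the tail of the envelope.** Put $\phi(c)=\psi(c)/c$. We show that
$$\mathbb P(U(1)>c)\asymp\phi(c). \tag{7}$$
Omit the argument $t=1$. Since $\|v'W-\iota\|_1^2=m+(v-\hat v)'A(v-\hat v)$, the formula for the volume of an ellipsoid gives
$$\omega_\ell\,(c^{-2}-U^{-2})_+^{\ell/2}=\sqrt{\det A}\int_{\mathbb R^\ell}1\{\|v'W-\iota\|_1\le1/c\}\,dv ,$$
where $\omega_\ell$ is the volume of the unit ball.

Take expectations. For each $v$, rotate coordinates so that $v=(1/\theta,0,\dots,0)'$. The indicator then depends only on $W_1$, and it forces $\theta/2\le\|W_1\|_1\le\theta$. Moreover,
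$$\sqrt{\det A}=\|W_1\|_1\prod_{i=2}^\ell D_i,$$
where $D_i$ is the $L^2$ distance from $W_i$ to the span of $W_1,\dots,W_{i-1}$.

Conditionally on $W_1,\dots,W_{i-1}$, the second moment of $D_i$ is at least $\sum_{k\ge\ell}\sigma_k^2$, and its fourth moment is at most $\mathbb E\|B\|_1^4$. By Hölder's inequality, its conditional mean lies between two positive constants. Polar coordinates now give
$$\mathbb E(c^{-2}-U^{-2})_+^{\ell/2}\asymp\int_0^\infty\theta^{-\ell}\,\mathbb P(\|B-\theta\iota\|_1\le\theta/c)\,d\theta .$$

The range $\theta^2>4c$ contributes $O(e^{-c})$, because $\mathbb P(\|B\|_1\ge\theta/2)\le Ce^{-\theta^2/4}$. On the remaining range, (6) applies with $\epsilon=\theta/c$. That range contributes a quantity of order
$$c^{-1}e^{-c/2}\int_0^{2\sqrt c}\theta^{1-\ell}\exp\Big\{-\frac12\Big(\theta-\frac c{2\theta}\Big)^2\Big\}\,d\theta\ \asymp\ c^{-(\ell+1)/2}e^{-c/2}.$$
For the lower bound here, restrict to $|\theta-\sqrt{c/2}|\le1$. For the upper bound, substitute $y=\theta-c/(2\theta)$ and use $d\theta\le dy$ and $1/\theta\le C(1+|y|)/\sqrt c$. We conclude that
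$$\mathbb E\big\{c^3(c^{-2}-U^{-2})_+\big\}^{\ell/2}\asymp\phi(c).$$

The quantity in braces is at least one when $U>c+1$. This gives the upper bound in (7), and integrating that bound gives $\mathbb E(U-c)_+^\ell\le C\phi(c)$. The quantity in braces is also at most $2(U-c)_+$, so $\mathbb E(U-c)_+^{\ell/2}\ge\delta\phi(c)$. The Cauchy–Schwarz inequality yields the lower bound in (7).

**Step 4: the upper bound in Proposition 1.** Let $t_k=e^{k/c}$. If $T(t)>c$ for some $t\in[t_k,t_{k+1}]$, then Step 1 gives
$$U(t_k)>ce^{-3/(2c)}\ge c-3/2.$$
A union bound over at most $cL+1$ grid points, together with (7), gives the bound $CL\psi(c)$.

**Step 5: the envelope crosses often enough.** For the lower bound, we may decrease $L$ so that $L\psi(c)\le1$.

Call $t$ *regular* if $\sup_{s\le t}|W(s)|^2\le12ct$. We have $\mathbb P(\sup_{s\le1}|W(s)|^2>4c)\le Ce^{-c}$. A union bound over the times $e^j$ therefore gives
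$$\mathbb P(\text{some }t\in[1,e^L]\text{ is not regular})\le CLe^{-c}. \tag{8}$$
If $U(t)\ge c$, then $\|\hat v(t)'W\|_t\ge t^{3/2}(3^{-1/2}-c^{-1})\ge t^{3/2}/2$. Hence
$$t\text{ regular and }U(t)\ge c\quad\Longrightarrow\quad|\hat v(t)|^2\ge\frac t{48c}. \tag{9}$$

By (7), there is a constant $K_0$ such that $\mathbb P(U(1)>c+K_0)\le\frac12\mathbb P(U(1)>c)$ for large $c$. Define
$$E_k=\big\{c<U(t_k)\le c+K_0,\ \ t_k\text{ regular},\ \ \lambda_{\min}(A(t_k))\ge t_k^2e^{-c/2}\big\}.$$
This sequence of events is stationary. By (1), (7) and (8), $\mathbb P(E_0)\asymp\phi(c)$. We bound $\mathbb P(E_0\cap E_k)$ for $k\ge1$, writing $t=t_k$ and $v=\hat v(t)$.

*Lags $k\le c^2$.* On $E_0\cap E_k$, (9) gives
$$\frac{t(t-1)^2}{48c}\,\Lambda([1,t])\le\int_1^t(v'W-\iota)^2\le m(t)-m(1)\le\frac{t^3}{c^2}-\frac1{(c+K_0)^2}.$$
If $k\le c$, the right side is at most $Ck/c^3$, and $t-1\ge k/c$. If $k>c$, then $t-1\ge t/2$. In both cases $\Lambda([1,t])\le C/\min(k,c)$. This variable is independent of $E_0$, so (1) yields
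$$\sum_{1\le k\le c^2}\mathbb P(E_0\cap E_k)\le C\,\mathbb P(E_0)\sum_{1\le k\le c^2}\min(k,c)^{-2}\le C\phi(c).$$

*Lags $k>c^2$.* Here $t\ge e^c$. Let $\widetilde W$ be an independent Brownian motion and put
$$W^\circ(s)=\widetilde W(s\wedge1)+W(s)-W(s\wedge1).$$
Then $W^\circ$ is a Brownian motion independent of $E_0$. The event $\widetilde E=\{\sup_{s\le1}|\widetilde W(s)|^2\le12c\}$ has probability at least $1/2$.

On $E_0\cap\widetilde E$, we have $\sup_s|W(s)-W^\circ(s)|\le7\sqrt c$. On $E_k$, the inequality $v'A(t)v\le t^3$ gives $|v|\le\sqrt t\,e^{c/4}$. On all three events, therefore,
$$\|v'W^\circ-\iota\|_t\le t^{3/2}\big(c^{-1}+7\sqrt c\,e^{-c/4}\big)<\frac{t^{3/2}}{c-1}.$$
It follows that $\mathbb P(E_0\cap E_k)\le2\,\mathbb P(E_0)\,\mathbb P(U(1)>c-1)\le C\phi(c)^2$.

Let $N$ count the events $E_k$ with $0\le k\le cL/2$ that occur. We have shown that $\mathbb EN\asymp L\psi(c)$ and $\mathbb EN^2\le C\{L\psi(c)+L^2\psi(c)^2\}$. For the stopping time $\tau=\inf\{t\ge1:U(t)\ge c\}$, this gives
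$$\mathbb P(\tau\le e^{L/2})\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge\delta L\psi(c).$$

**Step 6: from the envelope to the statistic.** Both $\mathbb P(\tau=1)\le C\phi(c)$ and the bound in (8) are $o(L\psi(c))$. Hence
$$E=\{1<\tau\le e^{L/2},\ \tau\text{ regular}\}$$
has probability at least $\delta L\psi(c)$.

On $E$, the function $m(t)-t^3/c^2$ is positive on $[1,\tau)$ and zero at $\tau$. Its derivative at $\tau$ is therefore nonpositive. With $v=\hat v(\tau)$, identity (5) gives
$$|v'W(\tau)-\tau|\le\sqrt3\,\tau/c .$$
So at a first crossing of the envelope, the constraint in (4) is nearly satisfied.

By the strong Markov property, conditionally on the past up to $\tau$,
$$\frac c\tau\Big\{v'W\Big(\tau+\frac{\tau s}c\Big)-\Big(\tau+\frac{\tau s}c\Big)\Big\}=y+\sigma B(s)-s ,$$
where $B$ is a Brownian motion and $|y|\le\sqrt3$. By (9), $\sigma^2=c|v|^2/\tau\ge1/48$.

This process reaches zero by time one, without leaving $[-2,2]$, with probability at least an absolute constant. Indeed, after a time change it has unit variance and drift in $[-48,0]$, and it has time at least $1/48$ available. The claim is clear for zero drift. Girsanov's theorem and the Cauchy–Schwarz inequality extend it to bounded drift.

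When this happens, there is a time $t\in[\tau,\tau(1+1/c)]\subset[1,e^L]$ with $v'W(t)=t$. By (4),
$$\frac{t^3}{T(t)^2}\le\frac{\tau^3}{c^2}+\frac\tau c\cdot\frac{4\tau^2}{c^2}\le\frac{t^3}{c^2}\Big(1+\frac4c\Big),$$
so $T(t)>c-2$. Thus $\mathbb P(\sup_{1\le t\le e^L}T(t)>c-2)\ge\delta\min\{1,L\psi(c)\}$. Since $\psi(c-2)\asymp\psi(c)$, Proposition 1 follows. ∎

### 2.3 A procedure for continuous monitoring

Suppose that monitoring starts at step $n$. Only the critical values of LLSS need to change. Fix $b>2\ell+3$ and put
$$h(x)=2\log\log(16x)+b\log\log\log(16x),\qquad x\ge1 .$$

**Theorem 2.** *Let Assumption 1 hold.*

(i) *For fixed $M\ge e$, $\max_{n\le t\le Mn}T_t$ converges in distribution to $\mathcal T_M=\sup_{1\le t\le M}T(t)$ as $n\to\infty$. As $M\to\infty$,*
$$\mathcal T_M=2\log\log M+(2\ell+1)\log\log\log M+O_P(1).$$

(ii) *As $n\to\infty$, $\sup_{t\ge n}\{T_t-h(t/n)\}$ converges in distribution to $\mathcal T=\sup_{t\ge1}\{T(t)-h(t)\}$, which is almost surely finite.*

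The law of $\mathcal T$ depends only on $\ell$ and $b$. Choose $x_\alpha$ with $\mathbb P(\mathcal T\ge x_\alpha)\le\alpha$, and use the critical value $x_\alpha+h(t/n)$ at step $t$. The resulting regions cover $R\beta^*$ for all $t\ge n$ with asymptotic probability at least $1-\alpha$. They remain valid under any rule that stops at or after step $n$. If instead $b\le2\ell+3$, Theorem 1 shows that the simultaneous coverage is zero, whatever constant is added.

*Proof.* Both limits in $n$ follow from Lemma 1(c) and Brownian scaling, since $h$ is Lipschitz. Theorem 1 and Lemma 1(c) show that $\mathcal T$ is finite.

Let $a_M$ be the centering in (i). For fixed $x$, we have $\psi(a_M+x)\log M\to2^{\ell+1/2}e^{-x/2}$. Proposition 1 therefore bounds $\mathcal T_M-a_M$ from above in probability.

For the other direction, fix $k$ and consider the independent events
$$F\big(M^{(i-1)/k},M^{i/k},a_M-x+1\big),\qquad 1\le i\le k.$$
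If $x$ is large enough in terms of $k$, then by (3) each has probability at least $\delta$ for large $M$. Here $\delta$ depends only on $\ell$. In these events $r\le t^{1-1/(2k)}$, so Lemma 1(c) gives
$$\limsup_{M\to\infty}\mathbb P(\mathcal T_M\le a_M-x)\le(1-\delta)^k .$$
Since $k$ is arbitrary, (i) follows. ∎

Simultaneously valid intervals may be intersected. One might hope to profit from past times at which $\widehat V_t$ happened to be small. This does not improve the order of the length.

**Corollary 1.** *Let Assumption 1 hold with $\ell=1$, and let $c_t\ge1$ be nondecreasing. Let $\mathcal I_t$ be the open interval with endpoints $R\bar\beta_t\pm c_t(R\widehat V_tR'/t)^{1/2}$. Suppose that, for some $n_0\ge2$, the event $\{R\beta^*\in\mathcal I_t\text{ for all }t\ge n_0\}$ has positive probability. Conditionally on this event, the length $w_n$ of $\bigcap_{t=n_0}^n\mathcal I_t$ satisfies*
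$$\frac{\log\log n}{\sqrt n\,w_n}=O_P(1).$$

*Proof.* By Theorem 1, $\sum\psi(c_t)/t<\infty$. Monotonicity then gives $c_t\to\infty$ and $\psi(c_t)\log t=O(1)$, so $c_t\ge2\log\log t$ eventually. Theorem 1 applied to $\max(1,c_t-1)$ gives $c_t-T_t\ge1$ eventually.

On the conditioning event,
$$w_n\ge\min_{n_0\le t\le n}g_t,\qquad g_t=(c_t-T_t)(R\widehat V_tR'/t)^{1/2}>0 .$$
By Lemma 1(a) and (b), $\inf_{t\ge n_0}g_t\sqrt{t\log t}>0$. This handles the times $t\le n/\log^2n$.

For $n/\log^2n\le t\le n$, Proposition 1 and Lemma 1 show that, with probability tending to one,
$$c_t-T_t\ge\tfrac12\log\log n,\qquad R\widehat V_tR'\ge\tfrac12V(t)$$
hold for all such $t$. Finally, $\inf_{0<t\le n}nV(t)/t$ has the law of $\inf_{0<t\le1}V(t)/t$. This variable is positive, by the argument for Lemma 1(b) applied to the intervals $[0,e^{-j}]$. ∎

### 2.4 A lower bound for every random scaling

Let $\ell=1$. A *random scaling* is a map $f$ from càdlàg functions on $[0,1]$ to $[0,\infty)$ with three properties:

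- It is continuous in the uniform norm.
- It satisfies $f(sx)=sf(x)$ for $s\ge0$.
- It is almost surely positive at the Brownian bridge $\bar W_1$.

These are the conditions under which the continuous mapping argument of LLSS makes
$$T_n^f=|Z_n|/f(\bar X_n)$$
asymptotically pivotal. Examples are the $L^p$ norms, the range, and the standard deviation of a fixed number of batch means.

Continuity at zero and homogeneity imply that $\|f\|=\sup\{f(x):\|x\|_\infty\le1\}$ is finite. Define
$$\kappa_f=\liminf_{\epsilon\downarrow0}\ \epsilon^2\log\frac1{\mathbb P(f(\bar W_1)\le\epsilon)}.$$
For the uniform norm, Kolmogorov's distribution shows that the limit exists and equals $\pi^2/8$. Hence $0\le\kappa_f\le\pi^2\|f\|^2/8$.

**Theorem 3.** *Let Assumption 1 hold and let $f$ be any random scaling.*

(i) *If $c_n$ is nondecreasing and*
$$\liminf_{n\to\infty}\frac{c_n}{\log\log n}<\frac2{\pi\|f\|},$$
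*then almost surely $T_n^f>c_n$ infinitely often.*

(ii) *If $f$ is Lipschitz in the uniform norm, then almost surely*
$$\limsup_{n\to\infty}\frac{T_n^f}{\log\log n}=\frac1{\sqrt{2\kappa_f}}\in(0,\infty].$$

By (i), nondecreasing critical values with positive simultaneous coverage give half-lengths $c_nf(\bar X_n)/\sqrt n$ of order at least $n^{-1/2}\log\log n$ in probability. With known variance, the order is $n^{-1/2}\sqrt{\log\log n}$.

*Proof.* Write $W_t(r)=W(tr)/\sqrt t$, and let $\mathcal H(t)$ be its $\frac13$-Hölder seminorm on $[0,1]$. The law of $\mathcal H(t)$ does not depend on $t$ and has all moments. Along any deterministic sequence $t_j$, therefore, $\mathcal H(t_j)=O(j^\eta)$ almost surely for every $\eta>0$. Recall also that $Z(t)$ and $\bar W_t$ are independent.

*Lower bound in (ii).* Fix $\kappa>\kappa_f$ and $\eta>0$. Choose $\epsilon_i\to0$ with $\mathbb P(f(\bar W_1)\le\epsilon_i)\ge e^{-\kappa/\epsilon_i^2}$, and put $z_i=\sqrt{2\kappa}/\epsilon_i$. By independence,
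$$\mathbb P\big(f(\bar W_1)\le\epsilon_i,\ |Z(1)|\ge z_i\big)\ge e^{-(1+o(1))z_i^2}. \tag{10}$$

Let $B^{(k)}$ be the increment process of $W$ on $[(k-1)!,k!]$, rescaled to a standard Brownian motion on $[0,1]$. These processes are independent, and almost surely
$$\|B^{(k)}-W_{k!}\|_\infty\le C\mathcal H(k!)k^{-1/3}=O(k^{-1/4}).$$

Put $N_i=\lceil e^{(1+\eta)z_i^2}\rceil$. With probability tending to one, the event in (10) holds for some $B^{(k)}$ with $N_i<k\le2N_i$. So almost surely this happens for infinitely many $i$. For such $k$, we have $k^{-1/4}=o(\epsilon_i)$. Lemma 1(a) and the Lipschitz property then show that $n=k!$ satisfies
$$T_n^f\ge(1-o(1))\frac{z_i^2}{\sqrt{2\kappa}},\qquad\log\log n\sim(1+\eta)z_i^2. \tag{11}$$
Let $\eta\downarrow0$ and $\kappa\downarrow\kappa_f$.

*Part (i).* Since $f(x)\le\|f\|\,\|x\|_\infty$, it suffices to treat the uniform norm. For that norm and any $\kappa>\pi^2/8$, the preceding argument works with every sequence $\epsilon_i\to0$.

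Take $n_i\to\infty$ and $b<2/\pi$ with $c_{n_i}\le b\log\log n_i$. Choose $\epsilon_i$ so that $z_i^2=(\log\log n_i)/(1+2\eta)$. For large $i$, the time $n$ in (11) is at most $n_i$. If $\eta$ and $\kappa-\pi^2/8$ are small, then $T_n^f>c_{n_i}\ge c_n$.

*Upper bound in (ii).* We may assume $\kappa_f>0$. Put
$$\Xi(t)=\frac{Z(t)^2}2+\frac{\kappa_f}{f(\bar W_t)^2}\ \ge\ \sqrt{2\kappa_f}\,\frac{|Z(t)|}{f(\bar W_t)} .$$
By independence and the definition of $\kappa_f$, $\mathbb Ee^{s\Xi(1)}<\infty$ for every $s<1$. Fix $\eta\in(0,1)$ and let $t_j=\exp(j^{1-\eta})$. The Borel–Cantelli lemma gives $\limsup_j\Xi(t_j)/\log j\le1$. In particular, $f(\bar W_{t_j})\ge\delta/\sqrt{\log j}$ eventually.

For $t_{j-1}\le t\le t_j$, we have
$$\|W_t-W_{t_j}\|_\infty\le C\mathcal H(t_j)j^{-\eta/3}=O(j^{-\eta/4}).$$
By Lemma 1(a) and the Lipschitz property, uniformly over $t_{j-1}\le n\le t_j$,
$$T_n^f=\frac{|Z(t_j)|}{f(\bar W_{t_j})}+o(1)\le(1+o(1))\frac{\log j}{\sqrt{2\kappa_f}} .$$
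Here $\log\log n\sim(1-\eta)\log j$. Letting $\eta\downarrow0$ completes the proof. ∎

## 3 Examples

Table 1 evaluates Theorem 3(ii) using the classical laws of the $L^2$ norm, supremum and range of a Brownian bridge (Anderson and Darling, 1952; Biane, Pitman and Yor, 2001). The last column is $\{\mathbb Ef(\bar W_1)^2/(2\kappa_f)\}^{1/2}$. It is the root mean square of the limiting half-length at the threshold, in units of $(R\Upsilon R'/n)^{1/2}\log\log n$.

**Table 1.** Exact constants under continuous monitoring.

| Scaling | $\kappa_f$ | $\limsup T_n^f/\log\log n$ | $\mathbb Ef(\bar W_1)^2$ | Half-length |
|---|---|---|---|---|
| $L^2$ norm (LLSS) | $1/8$ | $2$ | $1/6$ | $2/\sqrt6$ |
| Uniform norm | $\pi^2/8$ | $2/\pi$ | $\pi^2/12$ | $1/\sqrt3$ |
| Range | $\pi^2/2$ | $1/\pi$ | $\pi^2/6$ | $1/\sqrt6$ |
| Fixed number of batch means | $0$ | $\infty$ | $1$ | $\infty$ |

The range, used for self-normalization by Hong et al. (2024), halves the constant of LLSS. It does not, however, share their simple recursion. A fixed number of batch means is worse in order.

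The lower bound concerns a fixed functional $f$. It does not say that the iterates lack the information needed for the known-variance rate. Indeed, $V(e^u)$ is stationary and ergodic with mean $I/6$, so Lemma 1 with $R=I_d$ gives
$$\frac6{\log n}\sum_{t\le n}\frac{\widehat V_t}t\to\Upsilon\quad\text{almost surely},$$
a strong law of the type studied by Pelletier (2000). Studentizing by this average restores the rate $\sqrt{2\log\log n}$. It does so by estimating $\Upsilon$, which is the step that random scaling was designed to avoid.

All results here are asymptotic. We have not identified the limit law of the $O_P(1)$ term in Theorem 2, and the quantiles of $\mathcal T_M$ and $\mathcal T$ would have to be tabulated by simulation.
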